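\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ADVICE}{\mathrm{ADVICE}}
\newcommand{\E}{\mathbb{E}}

\title{A Volume Argument for Learning-Augmented Online Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the results of Lu, Ren, and Liu on online
weighted vertex cover with advice. For every $\lambda\in(0,1)$, they obtained
robustness $\frac{1}{1-e^{-\lambda}}$ and consistency
$\frac{\lambda}{1-e^{-\lambda}}$ by a randomized algorithm on bipartite graphs,
and robustness $1+\frac1\lambda$ and consistency $1+\lambda$ by a deterministic
algorithm on general graphs. For bipartite graphs, we discount the recommended
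online vertices and run ordinary water-filling. A volume bound that holds for
every random outcome then replaces the charging scheme, its integrals, and a
transcendental inequality. For general graphs, both ratios follow by counting
one sum in three ways. We also derive the guarantees for the two original
algorithms, without modifying them.
\end{abstract}

\section{Introduction}
In online weighted vertex cover, vertices appear one after another, each with
its edges to earlier vertices. Every edge must be covered as soon as it
appears, and a purchased vertex cannot be returned. In the learning-augmented
model of \citet{lu2026}, each new vertex also carries a bit that recommends
buying either the vertex or its neighbors. \textbf{Robustness} compares an
algorithm with the cheapest cover, and \textbf{consistency} compares it with
the cover obtained by obeying every bit.

On a star, the problem is ski rental, whose optimal tradeoffs between these two
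ratios are known \citep{purohit2018,wei2020}. \citet{lu2026} proved that the
same tradeoffs are attainable for vertex cover. Theirs is the only earlier
proof that we know of. In the bipartite case, it builds a fractional cover and
distributes the value of an online vertex among its neighbors in proportion to
their increments. It bounds the charges by integrals whose integrands depend on
the advice. Two logarithmic integrals result, and robustness finally rests on
the inequality
\begin{equation}\label{eq:old}
\lambda\log\frac{\lambda}{\lambda-1+e^{-\lambda}}\le 1
\qquad(0<\lambda<1).
\end{equation}
A skier needs no such accounting: one who buys at time $\tau$ pays at most
$\tau$ in rent. This suggests a question:
\begin{quote}
\textit{Can the cost of the online vertices be bounded as directly as the rent
in ski rental?}
\end{quote}

\paragraph{Our Contributions.}
We show that it can. The ratios below are those of \citet{lu2026}, and our
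contribution lies in the proofs.
\begin{enumerate}
\item We derive the bipartite guarantee (Theorem~\ref{thm:bi}) from a
tangent-line inequality and a comparison of two volumes.
\item We derive the general-graph guarantee (Theorem~\ref{thm:gen}) by a
counting argument with no case analysis.
\end{enumerate}
Each theorem is proved for a simplified algorithm. A separate paragraph then
covers the original algorithm, so the statements of \citet{lu2026} are
recovered exactly. For completeness, we also prove the known matching lower
bounds.

\paragraph{Our Techniques.}
In a bipartite graph, we regard each offline vertex as a tank whose base area
is its weight. An arriving vertex pours water into the adjacent tanks, and is
bought only if all of its water stays below a random height $\tau$. Hence the
water of the online vertices bought outside a cover $S$ fits below height
$\tau$ in the tanks of $S$. This is the analogue of the bound on the rent. The
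advice only scales the amount poured, and the scale factor cancels in the final
computation, so~\eqref{eq:old} never arises. In a general graph, each edge pays
toward its two endpoints in the ratio $1:\lambda$, favoring the recommended
one. Because the bias belongs to the edge, no vertex has a threshold that later
advice must revise.

\section{Related Work}
The ingredients of our algorithms are standard, and we list their sources here.

\paragraph{Learning-Augmented Ski Rental Problem.}
A buying time with exponential density goes back to \citet{karlin1994}.
\citet{purohit2018} truncated this density according to a prediction, and our
threshold is the continuous form of their distribution for the advice to buy.
\citet{wei2020} proved the matching lower bounds. Sharing one such threshold
among many decisions is familiar from TCP acknowledgment \citep{karlin2003}.
\citet{lu2026delay} compare one with a deterministic system of heights in a
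covering problem with delay.

\paragraph{Learning-Augmented Online Covering Problem.}
\citet{bamas2020} raise recommended and unrecommended variables at different
rates in a primal-dual algorithm. Rescaling the input in favor of the advice is
an older idea, used for ad allocation by \citet{mahdian2007}.
\citet{antoniadis2024} discount predicted items in offline problems that
include vertex cover.

\paragraph{Online Vertex Cover.}
Water-filling comes from online matching \citep{kp2000,bjn2007}.
\citet{wang2015} adapted it to vertex cover and introduced the charging
analysis that \citet{lu2026} extend. We keep two ideas from that work. One is
to separate arrivals according to whether they lie in the comparison cover. The
other is to round with a common threshold, which Wang and Wong credit to
Buchbinder. Our algorithm for general graphs is the weight-reduction algorithm
of \citet{bye1981}, with unequal reductions at the two ends of an edge.

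\section{Preliminaries}
\paragraph{Bipartite and General Graphs.}
The input is a finite graph $G=(U\cup V,E)$ with weights $w_z\ge0$. The offline
vertices $U$ are given at the start and span no edge. The online vertices $V$
arrive in sequence, and $v\in V$ reveals $w_v$ and the set $N(v)$ of its
neighbors that are already present. The bipartite model requires
$N(v)\subseteq U$, while the general model does not. An algorithm keeps a set
$C$ that only grows and covers all revealed edges after each arrival. We write
$w(X)=\sum_{z\in X}w_z$ and $x^+=\max\{x,0\}$.

\paragraph{Advice.}
Each $v\in V$ comes with a bit $a_v$. For $u\in N(v)$, the \emph{recommended
endpoint} of the edge $(u,v)$ is $v$ if $a_v=1$, and $u$ if $a_v=0$. All
recommended endpoints lie in the advice-induced cover
\[
A=\{v\in V: a_v=1\}\cup\bigcup_{v\in V:\,a_v=0}N(v).
\]

\paragraph{Performance Measures.}
Let $\OPT$ be the minimum weight of a vertex cover, and let $\ADVICE=w(A)$. We
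call an algorithm $\gamma$-robust if $\E[w(C)]\le\gamma\,\OPT$, and
$c$-consistent if $\E[w(C)]\le c\,\ADVICE$. Each bound must hold for all inputs
and all advice, fixed independently of the algorithm's random choices.

\section{Online Bipartite Vertex Cover with Advice}
\paragraph{Algorithm Description.}
Fix $\lambda\in(0,1)$ and put $\alpha=1/(e^\lambda-1)$. The algorithm draws one
threshold $\tau\in[0,\lambda)$ with distribution function
$F(h)=\alpha(e^h-1)$ on $[0,\lambda]$. Let $\beta=\E[\tau]>0$. Since
$F'=\alpha+F$, we have
$\beta=\int_0^\lambda(1-F)=\int_0^\lambda(1+\alpha-F')=\lambda(1+\alpha)-1$.
The two target ratios are therefore
\[
1+\alpha=\frac{1}{1-e^{-\lambda}}
\qquad\text{and}\qquad
1+\beta=\frac{\lambda}{1-e^{-\lambda}},
\]
and in particular $\beta<\alpha$. As $F$ is increasing and convex,
\begin{equation}\label{eq:tangent}
\bigl(F(h)-F(x)\bigr)^+\le\bigl(\alpha+F(h)\bigr)(h-x)^+
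\qquad\text{for all }x,h\in[0,\lambda].
\end{equation}

Each $u\in U$ is an initially empty tank with base area $w_u$ and height
$\lambda$. Each $v\in V$ brings a supply of water
\[
s_v=\begin{cases}
w_v, & a_v=0,\\
(\beta/\alpha)\,w_v, & a_v=1.
\end{cases}
\]
It pours into the lowest tanks of $N(v)$ until the supply runs out or all of
these tanks are full. If the level $h_v$ that it reaches is at most $\tau$, we
buy $v$. Otherwise we buy $N(v)$. Either choice covers the new edges. The
levels do not depend on $\tau$. Algorithm~\ref{alg:bi} gives the details.

\begin{algorithm}[ht]
\caption{Discounted Water-Filling}\label{alg:bi}
\begin{algorithmic}[1]
\STATE Draw $\tau$ from $F$; set $C\leftarrow\emptyset$ and
$\ell_u\leftarrow0$ for all $u\in U$
\FOR{each arriving vertex $v$}
\STATE Let $h_v$ be the largest $h\in[0,\lambda]$ with
$\sum_{u\in N(v)}w_u(h-\ell_u)^+\le s_v$
\STATE $\ell_u\leftarrow\max\{\ell_u,h_v\}$ for all $u\in N(v)$
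\STATE Add $v$ to $C$ if $h_v\le\tau$; otherwise add $N(v)$ to $C$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Robustness and Consistency Analysis.}
The first lemma will handle the arrivals inside a comparison cover, and the
second those outside it. We write $s(X)=\sum_{v\in X}s_v$.

\begin{lemma}\label{lem:step}
The expected weight added to $C$ at the arrival of $v$ is at most
$w_v+\alpha s_v$.
\end{lemma}
\begin{proof}
Let $y=F(h_v)$, and let $\ell_u$ denote the levels just before the arrival. We
buy $v$ with probability $1-y$. A tank is bought as soon as its level exceeds
$\tau$, so $u\in N(v)$ is newly bought only if $\ell_u\le\tau<h_v$.
By~\eqref{eq:tangent} and $s_v\le w_v$, the expected weight added is at most
\[
(1-y)w_v+\sum_{u\in N(v)}w_u\bigl(y-F(\ell_u)\bigr)^+
\le(1-y)w_v+(\alpha+y)s_v\le w_v+\alpha s_v.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:volume}
Let $S$ be a vertex cover and let $B=(C\cap V)\setminus S$. For every value of
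$\tau$, we have $s(B)\le\tau\,w(S\cap U)$.
\end{lemma}
\begin{proof}
Each $v\in B$ has $h_v\le\tau<\lambda$, so it poured its whole supply, and all
of this water lies below height $\tau$. Since $v\notin S$, the water went into
tanks of $S\cap U$. These tanks have total volume $\tau\,w(S\cap U)$ below
height $\tau$, and water is never removed.
\end{proof}

\begin{theorem}\label{thm:bi}
For every $\lambda\in(0,1)$, Algorithm~\ref{alg:bi} has robustness
$\frac{1}{1-e^{-\lambda}}$ and consistency $\frac{\lambda}{1-e^{-\lambda}}$ in
the bipartite model.
\end{theorem}
\begin{proof}
Let $S$ and $B$ be as in Lemma~\ref{lem:volume}. An arrival $v\notin S$ buys
either $v\in B$ or $N(v)\subseteq S\cap U$, so all such arrivals together cost
at most $w(B)+w(S\cap U)$. Applying Lemma~\ref{lem:step} to the other arrivals,
and taking expectations in Lemma~\ref{lem:volume}, we get
\[
\E[w(C)]\le w(S)+\alpha\,s(S\cap V)+\E[w(B)],
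\qquad
\E[s(B)]\le\beta\,w(S\cap U).
\]
For robustness, let $S$ be optimal. Every $v\in V$ satisfies
$s_v\le w_v\le(\alpha/\beta)s_v$, so
\[
\E[w(C)]\le w(S)+\alpha\,w(S\cap V)+\alpha\,w(S\cap U)=(1+\alpha)\,\OPT.
\]
For consistency, let $S=A$. Then $\alpha s_v=\beta w_v$ on $S\cap V$ and
$s_v=w_v$ on $B$, so
\[
\E[w(C)]\le w(S)+\beta\,w(S\cap V)+\beta\,w(S\cap U)=(1+\beta)\,\ADVICE.
\qedhere
\]
\end{proof}

\begin{remark}
The proof explains the discount. With a factor $\mu\in(0,1]$ in place of
$\beta/\alpha$, it gives robustness $1+\max\{\alpha,\beta/\mu\}$ and
consistency $1+\max\{\alpha\mu,\beta\}$. The first is smallest when
$\mu\ge\beta/\alpha$, and the second when $\mu\le\beta/\alpha$.
\end{remark}

\paragraph{The Original Algorithm.}
Theorem~\ref{thm:bi} also holds for Algorithm~1 of \citet{lu2026}. That
algorithm draws $t$ uniformly from $[0,1]$, where we may ignore the null event
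$t=1$, and keeps values $y_u$ that start at $0$. In our notation, the arrival
of $v$ finds the largest $y\in[0,1]$ with
\begin{equation}\label{eq:orig}
\sum_{u\in N(v)}w_u(y-y_u)^+\le y\,w_v+\alpha s_v.
\end{equation}
It sets $y_u\leftarrow\max\{y_u,y\}$ on $N(v)$, and buys $v$ if $y\le t$ and
$N(v)$ otherwise. Put $\ell_u=F^{-1}(y_u)$, $h_v=F^{-1}(y)$, and
$\tau=F^{-1}(t)$. The algorithm then differs from ours only in its choice of
$h_v$, so it suffices to check the two lemmas. For Lemma~\ref{lem:step}, add
$(1-y)w_v$ to both sides of~\eqref{eq:orig}. For Lemma~\ref{lem:volume}, note
that a purchased $v$ has $y<1$, so \eqref{eq:orig} is an equality by
continuity. Then~\eqref{eq:tangent} gives
\[
(\alpha+y)\sum_{u\in N(v)}w_u(h_v-\ell_u)^+
\ge y\,w_v+\alpha s_v\ge(\alpha+y)s_v.
\]
Thus $v$ pours at least $s_v$ below height $\tau$, which is all that the volume
comparison uses.

\section{Online Vertex Cover with Advice}
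\paragraph{Algorithm Description.}
In the general model, each vertex $z$ has an unpaid balance $r_z$, initially
$w_z$. A new edge pays down the balance of its recommended endpoint at rate $1$
and that of its other endpoint at rate $\lambda$. It stops when one of the two
balances is zero, and that endpoint is bought. Hence every edge is covered and
no balance becomes negative.

\begin{algorithm}[ht]
\caption{Biased Weight Reduction}\label{alg:gen}
\begin{algorithmic}[1]
\STATE Set $C\leftarrow\emptyset$; set $r_z\leftarrow w_z$ when vertex $z$
first appears
\FOR{each new edge, with recommended endpoint $p$ and other endpoint $q$}
\STATE $\delta\leftarrow\min\{r_p,\,r_q/\lambda\}$
\STATE $r_p\leftarrow r_p-\delta$ and $r_q\leftarrow r_q-\lambda\delta$
\STATE Add to $C$ each $z\in\{p,q\}$ with $r_z=0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Robustness and Consistency Analysis.}
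One quantity controls all three costs.

\begin{theorem}\label{thm:gen}
For every $\lambda\in(0,1)$, the deterministic Algorithm~\ref{alg:gen} has
robustness $1+\frac1\lambda$ and consistency $1+\lambda$ in the general model.
\end{theorem}
\begin{proof}
Let $\Delta$ be the sum of $\delta$ over all edges. An edge pays
$(1+\lambda)\delta$ in total. Of this, at least $\delta$ goes to $A$, and at
least $\lambda\delta$ goes to any fixed optimal cover. Each vertex receives at
most its weight, and each vertex of $C$ receives exactly its weight. Therefore
\[
w(C)\le(1+\lambda)\Delta,\qquad
\Delta\le\ADVICE,\qquad
\lambda\Delta\le\OPT,
\]
and both ratios follow.
\end{proof}

\begin{remark}
The order of the edges plays no role. The theorem thus holds also when edges
arrive individually, each with its own recommended endpoint, and $A$ is the set
of these endpoints.
\end{remark}

\paragraph{The Original Algorithm.}
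A similar count proves Theorem~\ref{thm:gen} for Algorithm~2 of
\citet{lu2026}. There, each vertex $z$ has a load that starts at $0$ and a
threshold that starts at $w_z/\lambda$. The threshold drops to $w_z$ once the
advice recommends $z$, before the corresponding edge is handled. An earlier
vertex whose load is at least its lowered threshold is bought at once. An
uncovered edge raises the loads of both endpoints by the same amount $\delta$,
until one of them meets its threshold and is bought.

Again let $\Delta=\sum\delta$. Loads never exceed $w_z/\lambda$, so
$\lambda\Delta\le\OPT$. Each increase leaves the recommended endpoint $p$ with
load at most $w_p$, so $\Delta\le\ADVICE$. An edge has at most one endpoint
outside a given cover, so the total load outside that cover is at most
$\Delta$. Finally, a purchased vertex $z$ has load at least $w_z$, and has load
$w_z/\lambda$ if $z\notin A$. Hence
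\[
w(C)\le\OPT+\Delta\le\Bigl(1+\frac1\lambda\Bigr)\OPT,
\qquad
w(C)\le\ADVICE+\lambda\Delta\le(1+\lambda)\ADVICE.
\]

\section{Lower Bounds for Robustness--Consistency Tradeoffs}
Neither tradeoff can be improved. The following statements are the ski rental
bounds of \citet{wei2020}, in the form given by \citet{lu2026}. The
supplementary material condenses the star arguments of the latter paper, and we
claim no new idea there.

\begin{theorem}\label{thm:lb-rand}
Every randomized $\gamma$-robust algorithm for the bipartite model has
$\gamma\ge e/(e-1)$. If it is $c$-consistent, then
$c\ge\gamma\log\frac{\gamma}{\gamma-1}$. In particular, for $\lambda\in(0,1)$,
robustness at most $\frac{1}{1-e^{-\lambda}}$ forces
$c\ge\frac{\lambda}{1-e^{-\lambda}}$.
\end{theorem}

\begin{theorem}\label{thm:lb-det}
Let $\lambda\in(0,1)$. Every deterministic algorithm for the general model that
is $(1+\frac1\lambda)$-robust and $c$-consistent has $c\ge1+\lambda$.
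\end{theorem}

\section{Conclusion}
Both optimal tradeoffs come from inserting one scale factor into a classical
algorithm: $\beta/\alpha$ into water-filling, and $\lambda$ into weight
reduction. In the bipartite case, the constants $\alpha$ and $\beta$ are the
density at zero and the mean of the ski rental threshold. It would be
interesting to know whether a volume argument also gives the best tradeoff for
fractional covers when all vertices arrive online.

\begin{thebibliography}{99}\small

\bibitem[Antoniadis et~al.(2024)]{antoniadis2024}
A.~Antoniadis, M.~Eli\'a\v{s}, A.~Polak, and M.~Venzin.
Approximation algorithms for combinatorial optimization with predictions.
arXiv:2411.16600, 2024.

\bibitem[Bamas et~al.(2020)]{bamas2020}
\'E.~Bamas, A.~Maggiori, and O.~Svensson.
The primal-dual method for learning augmented algorithms.
In \emph{NeurIPS}, 2020.

\bibitem[Bar-Yehuda and Even(1981)]{bye1981}
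R.~Bar-Yehuda and S.~Even.
A linear-time approximation algorithm for the weighted vertex cover problem.
\emph{Journal of Algorithms}, 2(2):198--203, 1981.

\bibitem[Buchbinder et~al.(2007)]{bjn2007}
N.~Buchbinder, K.~Jain, and J.~Naor.
Online primal-dual algorithms for maximizing ad-auctions revenue.
In \emph{ESA}, 2007.

\bibitem[Kalyanasundaram and Pruhs(2000)]{kp2000}
B.~Kalyanasundaram and K.~Pruhs.
An optimal deterministic algorithm for online $b$-matching.
\emph{Theoretical Computer Science}, 233:319--325, 2000.

\bibitem[Karlin et~al.(2003)]{karlin2003}
A.~Karlin, C.~Kenyon, and D.~Randall.
Dynamic TCP acknowledgment and other stories about $e/(e-1)$.
\emph{Algorithmica}, 36(3):209--224, 2003.

\bibitem[Karlin et~al.(1994)]{karlin1994}
A.~Karlin, M.~Manasse, L.~McGeoch, and S.~Owicki.
Competitive randomized algorithms for nonuniform problems.
\emph{Algorithmica}, 11(6):542--571, 1994.

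\bibitem[Lu et~al.(2026a)]{lu2026}
T.~Lu, R.~Ren, and S.~Liu.
Learning-augmented algorithms for online vertex cover.
arXiv:2606.22831, 2026.

\bibitem[Lu et~al.(2026b)]{lu2026delay}
T.~Lu, R.~Ren, and S.~Liu.
Online covering with maximum delay under subadditive service costs.
arXiv:2609.32675, 2026.

\bibitem[Mahdian et~al.(2007)]{mahdian2007}
M.~Mahdian, H.~Nazerzadeh, and A.~Saberi.
Allocating online advertisement space with unreliable estimates.
In \emph{EC}, 2007.

\bibitem[Purohit et~al.(2018)]{purohit2018}
M.~Purohit, Z.~Svitkina, and R.~Kumar.
Improving online algorithms via ML predictions.
In \emph{NeurIPS}, 2018.

\bibitem[Wang and Wong(2015)]{wang2015}
Y.~Wang and S.~C.-W. Wong.
Two-sided online bipartite matching and vertex cover: Beating the greedy
algorithm. In \emph{ICALP}, 2015. Preliminary version: arXiv:1305.1694.

\bibitem[Wei and Zhang(2020)]{wei2020}
A.~Wei and F.~Zhang.
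Optimal robustness-consistency trade-offs for learning-augmented online
algorithms. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix
\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Run a $\gamma$-robust and $c$-consistent algorithm on a star. The center is
offline and has weight $1$. The leaves arrive online, each with weight
$\epsilon\in(0,1)$ and advice $0$. After $m\ge1$ leaves, $\OPT\le m\epsilon$
and $\ADVICE=1$. Let $q_m$ be the probability that the center has not been
bought by then, and put $P_m=\epsilon\sum_{j=1}^m q_j$. Leaf $j$ is bought with
probability at least $q_j$, so
\begin{equation}\label{eq:star}
P_m+1-q_m\le\min\{\gamma m\epsilon,\;c\}.
\end{equation}
The nondecreasing sequence $P_m$ is thus bounded, which forces $q_m\to0$.
Passing to the limit in~\eqref{eq:star} gives
\begin{equation}\label{eq:limit}
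c\ge1+P_m\qquad\text{for every }m.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:lb-rand}.}
Let $H_m=\gamma(1+m\epsilon)-1-P_m$, so that $H_0=\gamma-1$.
By~\eqref{eq:star},
\[
H_m-H_{m-1}=\epsilon(\gamma-q_m)\le\epsilon H_m,
\]
and hence $H_m\le(\gamma-1)(1-\epsilon)^{-m}$. Fix $x>0$, take $\epsilon=x/m$,
and let $m\to\infty$. Then~\eqref{eq:limit} yields
\[
c\ge\gamma(1+x)-(\gamma-1)e^x.
\]
Since $\OPT\le\ADVICE$, every $\gamma$-robust algorithm is $\gamma$-consistent.
Taking $c=\gamma$ and $x=1$ gives $\gamma\ge e/(e-1)$. For general $c$, taking
$x=\log\frac{\gamma}{\gamma-1}$ gives $c\ge\gamma x$. The last assertion is the
case $\gamma=1/(1-e^{-\lambda})$, because a robustness guarantee remains valid
when $\gamma$ is increased. \qed

\paragraph{Proof of Theorem~\ref{thm:lb-det}.}
Here each $q_m$ is $0$ or $1$. Let $k$ be the first index with $q_k=0$, so that
$k\epsilon=P_k+\epsilon$. By~\eqref{eq:star},
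$1+P_k\le(1+\frac1\lambda)(P_k+\epsilon)$, that is,
$P_k\ge\lambda-(1+\lambda)\epsilon$. Now apply~\eqref{eq:limit} and let
$\epsilon\to0$. \qed

\end{document}
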